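\documentclass[format=acmsmall, review=false, nonacm]{acmart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}

\newcommand*{\fun}[1]{\mathord{\mathit{#1}}}
\newcommand{\consts}{\mathcal{C}}
\newcommand{\types}{\mathbb{T}}
\newcommand{\nil}{\mathtt{nil}}
\newcommand{\ansyes}{\mathtt{yes}}
\newcommand{\ansno}{\mathtt{no}}
\newcommand{\syms}{\fun{sym}}
\newcommand{\core}{\fun{core}}
\newcommand{\real}{\fun{real}}
\newcommand{\eval}{\fun{eval}}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title[Expressive Power and Completion of Confluent ACT-R Models]{Expressive Power and Completion of Confluent ACT-R Models over Symbolic Memories with Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A model in the cognitive architecture ACT-R is confluent if its result does not depend on which applicable rule fires or which matching fact is recalled. Gall and Frühwirth proposed their abstract operational semantics as a basis for analyzing this property. This raises two questions: What can confluent models compute? And can a decidable class of confluent models compute all of it?

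This paper answers both questions for an instance of the abstract semantics with symbolic retrieval, retrieval failure, learning, and at most $k$ negated slot values per request. Confluence is required on all finite declarative memories that satisfy given functional dependencies. We define the \emph{core} of a memory, which consists of the symbols that repeated retrieval can narrow down to boundedly many candidates. We prove that the models that are confluent and normalizing (a final state always remains reachable) compute exactly the polynomial-time queries determined by the core. Requiring termination does not reduce this class.

Although confluence in this sense is undecidable even for terminating models, we give a \emph{completion} procedure that never fails. It turns every model into a terminating and confluent one, and it preserves the results of every normalizing and confluent model. The completed models form a decidable class. An extension of this procedure to arbitrary first-order invariants would solve the problem of Chandra and Harel of effectively enumerating the polynomial-time properties of graphs.
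\end{abstract}

\keywords{Computational cognitive modeling, ACT-R, confluence, completion, expressive power, descriptive complexity}

\maketitle

\section{Introduction}

A computational cognitive model explains behavior by a strategy that operates on knowledge. In the cognitive architecture \emph{Adaptive Control of Thought -- Rational (ACT-R)} \cite{anderson2004}, the strategy is a set of production rules and the knowledge is a set of facts in declarative memory. Rules cannot scan this memory. They send it a cue and receive one matching fact. Which fact is returned, and which of several applicable rules fires, is decided by a noisy sub-symbolic layer with many parameters.

The \emph{abstract semantics} of Gall and Frühwirth \cite{gall2017semantics} replaces this layer by non-deterministic choice. A model that is \emph{confluent} in this semantics has a result that follows from its strategy and knowledge alone. Gall and Frühwirth name confluence analysis as an application of their semantics. They expect plain confluence to be too strict, and suggest restricting the states by an invariant and comparing final states only up to an equivalence, such as the content of one buffer. They later gave a decidable test for terminating models \cite{gall2017confluence}.

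To assess this program, one needs to know which tasks have a confluent model at all, and whether a decidable criterion must miss some of them. For general rule languages over relational data, the second question is a form of the problem of finding a logic for polynomial time \cite{chandra1982,gurevich1988,abiteboul1990}. We show that the narrow memory interface of ACT-R makes it possible to answer both.

We use a declarative module with symbolic cues, retrieval failure and learning. A cue may exclude up to $k$ slot values; the syntax of \cite{gall2017semantics} is the case $k=0$. Numerical comparisons and partial matching are not considered. The invariant is that the initial memory satisfies a set of functional dependencies, and final states are compared by the content of an answer buffer. A model is \emph{normalizing} if a final state always remains reachable. In this setting, the paper makes the following contributions:
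\begin{enumerate}
 \item We define the \emph{core} of a memory (cf.\ section~\ref{sec:core}) and prove that normalizing and confluent models compute exactly the polynomial-time queries that are determined by the core. Terminating and confluent models compute the same queries (cf.\ theorem~\ref{thm:power}).
 \item We give a \emph{completion} procedure that makes every model terminating and confluent and preserves the results of those that were already normalizing and confluent. Hence there is a decidable confluence criterion that is complete up to equality of results (cf.\ theorem~\ref{thm:completion}).
 \item We show two limits. Confluence of a given terminating model can be undecidable as soon as dependencies, exclusions or learning are present, while it is decidable without all three (cf.\ theorem~\ref{thm:decidability}). Completion under arbitrary first-order invariants would yield an effective enumeration of the polynomial-time graph properties (cf.\ theorem~\ref{thm:barrier}).
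\end{enumerate}
The first result also yields impossibility proofs. For instance, without dependencies no normalizing and confluent model can tell whether two categories have a common member, whatever the value of $k$.

Section~\ref{sec:actr} describes the architecture and section~\ref{sec:core} develops the theory of cores. The expressive power is determined in section~\ref{sec:power}, and completion is the subject of section~\ref{sec:completion}. Section~\ref{sec:limits} contains the two limits. Earlier results and the origins of our techniques are discussed in section~\ref{sec:related}.

\section{Description of ACT-R with a Declarative Module}
\label{sec:actr}

The abstract semantics of \cite{gall2017semantics} leaves the effect of requests to the architecture. In this section, we fix these effects and recall the rest of the semantics.

\subsection{Memories and Cues}

Let $\consts$ be an infinite set of \emph{symbols}, the identifiers that can occur as slot values. A \emph{type} has a finite set of slots. A \emph{chunk} $f$ of type $t$ contains one slot-value pair $(s,f(s))$ for each slot $s$ of $t$, and we treat it as the set of these pairs. Chunks in declarative memory are called \emph{facts}.

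\begin{definition}[schema and memory]
A \emph{schema} consists of
\begin{itemize}
 \item a finite set $\types$ of types, each with at least one and at most $r$ slots,
 \item a finite set $K \subset \consts$ of \emph{named symbols} that contains $\nil$, $\ansyes$ and $\ansno$,
 \item a finite set $\Phi$ of \emph{dependencies} $t : U \to s$, where $U$ is a set of slots of $t \in \types$ and $s \notin U$ is a slot of $t$, and
 \item a number $k \geq 0$.
\end{itemize}
A \emph{memory} $A$ is a finite set of facts with types in $\types$. It is \emph{valid} if, for every dependency $t : U \to s$, any two of its facts of type $t$ that agree on $U$ also agree on $s$. The set $\syms(A)$ consists of $K$ and the symbols occurring in $A$.
\end{definition}
Dependencies express that a number has only one successor or a sum only one result. A network of chunks that refer to each other is represented by giving each fact a slot for its own identifier, on which its other slots depend.

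\begin{definition}[cue]
A \emph{pattern} $(t,P)$ consists of a type and a set $P$ with at most one slot-value pair for each of its slots. A \emph{cue} $(t,P,N)$ has in addition a set $N$ of at most $k$ slot-value pairs, the \emph{exclusions}. A fact $f$ of type $t$ \emph{matches} the cue if $P \subseteq f$ and $N \cap f = \emptyset$. The cue \emph{succeeds} in a set of facts if one of them matches it, and \emph{fails} otherwise.
\end{definition}
Exclusions are the negated slots of ACT-R requests \cite{bothell}. We identify a pattern with the cue that has no exclusions. An object is \emph{over} a set $X$ if all of its symbols lie in $X$, and $N|_X$ denotes the set of pairs in $N$ that are over $X$.

\subsection{Operational Semantics}

A \emph{model} has finitely many buffers, among them $\fun{retrieval}$, $\fun{learn}$ and $\fun{answer}$. It may use finitely many \emph{auxiliary} types besides $\types$, including a type $\fun{failure}$ without slots. A \emph{cognitive state} $\gamma$ assigns to each buffer a chunk and a delay in $\{0,1\}$. The model specifies an initial cognitive state $\gamma_0$ and finitely many rules $L \Rightarrow R$. All symbols occurring in them are named.

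The left-hand side $L$ is a set of buffer tests. Each test gives a buffer, a type, and slot-value pairs whose values may be variables. The rule is applicable if, under some substitution, every tested buffer has delay $0$ and holds a chunk of the given type that contains the given pairs. Inequalities between variables may be allowed as well. They affect none of our proofs, and the models that we construct do not use them.

The right-hand side $R$ contains at most one action per buffer and only variables from $L$. A \emph{state} $\langle \gamma ; D \rangle$ consists of a cognitive state and a set $D$ of facts. When a rule is applied, all its actions are evaluated in the old state:
\begin{description}
 \item[Modifications] overwrite some slots of the chunk in a buffer and set its delay to $0$.
 \item[Retrieval requests] specify a cue. An arbitrary matching fact of $D$ is put into the retrieval buffer with delay $1$. If there is none, the chunk of type $\fun{failure}$ is put there instead.
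 \item[Other requests] specify a complete chunk, which is put into the buffer with delay $0$. A request to the buffer $\fun{learn}$ also adds this chunk to $D$.
\end{description}
In addition to rule applications, there is the \emph{no rule} transition, which changes one delay from $1$ to $0$. In the terms of \cite{gall2017semantics}, $D$ is the additional information of a state. We omit the chunk store, because rules cannot read the identifiers of the chunks that actions create.

A \emph{derivation on} a memory $A$ is a sequence of transitions that starts in $\langle \gamma_0 ; A \rangle$. All its states are over $\syms(A)$. Learned facts need not respect $\Phi$. A state without transitions is \emph{final}. Since every request has an effect, this depends only on the cognitive state. The answer buffer always holds a chunk of one fixed type, and the tuple of its slot values in a final state is the \emph{result}.

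\subsection{Confluence}

\begin{definition}[termination, normalization and confluence]
On a memory $A$, a model $M$ is
\begin{itemize}
 \item \emph{terminating} if it has no infinite derivation,
 \item \emph{normalizing} if every finite derivation can be extended to a final state, and
 \item \emph{confluent} if all reachable final states have the same result.
\end{itemize}
If $M$ is normalizing and confluent on $A$, we denote this result by $M(A)$. When no memory is mentioned, the properties are required on all valid memories.
\end{definition}
For normalizing models, this is confluence under an invariant \cite{duck2007} and modulo an equivalence \cite{christiansen2017}. The invariant is reachability from a valid memory, and the equivalence identifies final states with equal results.

A \emph{query} $Q$ maps each valid memory $A$ to a tuple over $\syms(A)$ of a fixed length. A normalizing and confluent model \emph{computes} $Q$ if $M(A) = Q(A)$ for all valid $A$. Complexity bounds refer to the size of $A$, with the schema and the model fixed. A \emph{renaming} is an injective map on symbols that fixes $K$. Since models mention only named symbols, renamings carry derivations to derivations.

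\section{The Core of a Declarative Memory}
\label{sec:core}

A successful retrieval says little, since a larger memory could have returned another fact. A failure says more: if a cue fails, then every fact that matches its pattern contains one of its exclusions. The core collects what can be identified in this way.

\subsection{Definition of the Core}

\begin{definition}[forced symbols]
Let $A$ be a valid memory. A \emph{blocker} of a pattern $(t,P)$ with $t \in \types$ is a set $N$ of at most $k$ exclusions such that $(t,P,N)$ fails in $A$. The pattern \emph{forces} a symbol $a$ if
\begin{enumerate}
 \item $a$ occurs in an inclusion-minimal blocker of the pattern, or
 \item there is a dependency $t : U \to s$ such that $P$ has exactly the slots $U$ and $(t, P \cup \{(s,a)\})$ succeeds in $A$.
\end{enumerate}
A set $X \supseteq K$ is \emph{closed} in $A$ if it contains all symbols forced by patterns over $X$.
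\end{definition}
Intersections of closed sets are closed. Every pair of a minimal blocker occurs in a fact, so $\syms(A)$ is closed.

\begin{definition}[core]
The \emph{profile} of $A$ on $X$ is the set of cues over $X$ that succeed in $A$. The \emph{core} of $A$ is $\core(A) = (X,\Pi)$, where the \emph{domain} $X$ is the least closed set and $\Pi$ is the profile on $X$. An \emph{isomorphism} of cores is a bijection between their domains that fixes $K$ and maps one profile onto the other.
\end{definition}

\begin{example}[counting facts]
\label{ex:counting}
The counting model of \cite{gall2017semantics} uses facts of type $\fun{succ}$ with slots $\fun{number}$ and $\fun{successor}$. Let $k=0$. Under the dependency $\fun{succ} : \{\fun{number}\} \to \fun{successor}$, the domain of the core consists of all symbols reached by counting upwards from a named symbol. Without the dependency, it is just $K$.
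\end{example}

\begin{example}[persons and places]
Let a memory state that the hippie is in the park, the church and the bank, and that the lawyer and the doctor are in the park. Of these symbols, only the hippie is named. For $k=2$, the empty pattern has the minimal blocker $\{(\fun{person},\fun{hippie}),(\fun{place},\fun{park})\}$, and the domain of the core is $K \cup \{\fun{park}\}$. For $k=3$, the three places of the hippie and the three persons in the park are forced, so the core contains every symbol of the memory.
\end{example}

Forced symbols can be found with the usual search tree for small hitting sets \cite{downey1999}.

\begin{lemma}[finding forced symbols]
\label{lem:search}
A pattern forces at most $kr^k + r$ symbols. They can be determined by a number of retrievals that is bounded in terms of the schema, whichever matching facts are returned.
\end{lemma}
\begin{proof}
Dependencies force at most one symbol per slot, and one retrieval of the pattern finds them all.

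For the blockers of $(t,P)$, we build a tree whose nodes are sets of exclusions, with root $\emptyset$. At a node $N$ we request $(t,P,N)$. If a fact $f$ is returned and $|N| < k$, the children are $N \cup \{e\}$ for $e \in f$. Otherwise $N$ is a leaf. There are at most $r^k$ leaves.

Let $N^*$ be a minimal blocker. At a node $N \subsetneq N^*$ the retrieval succeeds. The returned fact avoids $N$ and contains a pair of $N^*$, so some child of $N$ is contained in $N^*$. Hence $N^*$ occurs as a leaf. Finally, a leaf at which the retrieval failed is a minimal blocker if and only if the cue succeeds after the removal of any one exclusion. This takes at most $k$ more retrievals per leaf.
\end{proof}

\begin{lemma}[closed sets]
\label{lem:closed}
Let $A$ and $B$ be valid memories and $X \supseteq K$.
\begin{enumerate}
 \item $X$ is closed in $A$ if and only if the following conditions hold:
 \begin{itemize}
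  \item[(C1)] If a cue $(t,P,N)$ with $P$ over $X$ fails in $A$, then so does $(t,P,N|_X)$.
  \item[(C2)] For every dependency $t : U \to s$ and every fact $f \in A$ of type $t$ whose values on $U$ lie in $X$, we have $f(s) \in X$.
 \end{itemize}
 \item If $X$ is closed in $A$, then the profile on $X$ determines which symbols are forced by each pattern over $X$.
 \item If $X$ is closed in $A$ and $B$ and their profiles on $X$ agree, then $\core(A) = \core(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every blocker contains a minimal one. Hence (C1) says that all minimal blockers of patterns over $X$ are over $X$. Condition (C2) restates closure under the second kind of forcing. This proves the first claim.

If $X$ is closed, the minimal blockers of a pattern over $X$ are the minimal ones among its blockers over $X$. These can be read off the profile, and so can the symbols forced by dependencies. This proves the second claim.

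For the third claim, generate the least closed set from $K$ by repeatedly adding forced symbols. This process stays inside $X$ and, by the second claim, is the same in $A$ and $B$. The profiles on the resulting subset of $X$ agree.
\end{proof}

\subsection{Merging Memories}

Two memories that agree on a closed set can be merged without turning any of their failures into a success.

\begin{lemma}[merging]
\label{lem:merge}
Let $X$ be closed in the valid memories $A$ and $B$. Assume that their profiles on $X$ agree and that $\syms(A) \cap \syms(B) \subseteq X$. Then:
\begin{enumerate}
 \item Every cue over $\syms(A) \cup X$ that fails in $A$ also fails in $A \cup B$. The same holds with $A$ and $B$ exchanged.
 \item $A \cup B$ is valid and $\core(A \cup B) = \core(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(t,P,N)$ be a cue over $\syms(A) \cup X$ that is matched by a fact of $B$. The symbols of $P$ occur in this fact, so $P$ is over $X$. The cue $(t,P,N|_X)$ is over $X$ and succeeds in $B$, hence also in $A$. By (C1), $(t,P,N)$ succeeds in $A$. With symmetry, this proves the first claim.

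Let $t : U \to s$ be a dependency, and let $f \in A$ and $g \in B$ be facts of type $t$ that agree on $U$. Their values on $U$ lie in $X$, so $f(s) \in X$ by (C2). Since the profiles agree, some fact of $B$ agrees with $f$ on $U \cup \{s\}$. As $B$ is valid, $g(s) = f(s)$. Thus $A \cup B$ is valid.

A cue fails in $A \cup B$ if and only if it fails in both parts. Therefore $A \cup B$ inherits (C1) and the profile on $X$. It also inherits (C2), and lemma~\ref{lem:closed} shows that the cores are equal.
\end{proof}

\subsection{Realization of Cores}

A core is not itself a memory, since its profile records facts that involve symbols outside its domain. We now construct a memory from the core alone.

\begin{definition}[realization]
Let $Z = (X,\Pi)$ be a core. An \emph{instance} of a pattern $(t,P)$ over $X$ is a fact obtained by filling the remaining slots with symbols outside $X$. All instances of a pattern match the same cues over $X$. The pattern is \emph{admissible} if
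\begin{enumerate}
 \item all these cues belong to $\Pi$, and
 \item for every dependency $t : U \to s$, if $P$ has all slots of $U$ then it has the slot $s$.
\end{enumerate}
The memory $\real(Z)$ contains $k+1$ instances of each admissible pattern, where no symbol outside $X$ is used twice. If a pattern has all slots of its type, its instances coincide.
\end{definition}

\begin{lemma}[realization]
\label{lem:real}
If $Z$ is the core of a valid memory, then $\real(Z)$ is valid, has the core $Z$, and can be computed from $Z$ in polynomial time.
\end{lemma}
\begin{proof}
Let $Z = (X,\Pi) = \core(A)$ and $B = \real(Z)$. There are polynomially many cues over $X$, which gives the time bound.

Suppose that two distinct facts of $B$ of type $t$ agree on $U$, for a dependency $t : U \to s$. Their values on $U$ lie in $X$. So both underlying patterns have the slots $U$, and hence the slot $s$. Both patterns belong to $\Pi$, so they are contained in facts of $A$. As $A$ is valid, they agree on $s$. Thus $B$ is valid.

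The profile of $B$ on $X$ is contained in $\Pi$ by admissibility. Conversely, let $f \in A$ have type $t$. The instances of $(t,f|_X)$ match exactly those cues over $X$ that $f$ matches. By (C2) for $A$, this pattern is admissible. Hence the profile of $B$ on $X$ equals $\Pi$.

Condition (C2) holds in $B$ by admissibility. For (C1), let $(t,P,N)$ be a cue with $P$ over $X$ such that $(t,P,N|_X)$ is matched by a fact of $B$. If this fact is over $X$, it also matches $(t,P,N)$. Otherwise it is one of $k+1$ distinct instances that all match $(t,P,N|_X)$. Each pair in $N \setminus N|_X$ occurs in at most one of them, so one of them matches $(t,P,N)$. Therefore $X$ is closed in $B$, and lemma~\ref{lem:closed} gives $\core(B) = Z$.
\end{proof}

\section{Expressive Power of Confluent Models}
\label{sec:power}

In this section, we show that confluent models can evaluate every polynomial-time property of the core, and nothing else.

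\begin{definition}[core-determined query]
A query $Q$ is \emph{core-determined} if, for all valid memories $A, B$ and every isomorphism $\pi : \core(A) \to \core(B)$, the tuple $Q(A)$ is over the domain of $\core(A)$ and $Q(B) = \pi(Q(A))$.
\end{definition}

\subsection{From Models to Queries}

\begin{lemma}[transfer of derivations]
\label{lem:transfer}
Let $A \subseteq A'$ be memories and consider a derivation on $A$. If no cue that fails in this derivation is matched by a fact of $A'$, then there is a derivation on $A'$ with the same cognitive states.
\end{lemma}
\begin{proof}
We repeat the transitions one by one, learning the same facts. Applicability depends only on the cognitive state. A fact that was retrieved is still available. A cue that failed is matched neither by a fact learned so far nor by a fact of $A'$, so it fails again.
\end{proof}

\begin{lemma}[invariance]
\label{lem:invariance}
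Let $A$ and $B$ be valid memories and $\pi : \core(A) \to \core(B)$ an isomorphism. Let $M$ be normalizing and confluent on all valid memories whose core is isomorphic to $\core(A)$. Then $M(A)$ is over the domain of $\core(A)$ and $M(B) = \pi(M(A))$.
\end{lemma}
\begin{proof}
Let $X$ be the domain of $\core(A)$. Extend $\pi^{-1}$ to a renaming $\rho$ of $\syms(B)$ that sends all other symbols outside $\syms(A)$. The memory $B' = \rho(B)$ has the same core as $A$, and $\syms(A) \cap \syms(B') = X$.

Take derivations to final states on $A$ and on $B'$. Their cues are over $\syms(A)$ and $\syms(B')$, respectively. By lemmas~\ref{lem:merge} and~\ref{lem:transfer}, both derivations can be repeated on $A \cup B'$. This memory is valid and has the same core as $A$, so $M$ is confluent on it. Hence $M(A) = M(B') = \rho(M(B))$. This tuple is over both $\syms(A)$ and $\syms(B')$, and therefore over $X$. Applying $\pi$ finishes the proof.
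\end{proof}

\begin{lemma}[evaluation]
\label{lem:eval}
From every model $M$ one can compute a deterministic algorithm $\eval_M$ and a polynomial that bounds its running time on all memories. If $M$ is normalizing on $A$, then $\eval_M(A)$ is the result of a final state that is reachable on $A$.
\end{lemma}
\begin{proof}
There are polynomially many cognitive states and polynomially many facts over $\syms(A)$, with exponents that can be read off $M$. From the current state, the algorithm searches all states that are reachable without changing the set of facts. If it finds a final state, it returns the result. Otherwise, if it finds a transition that learns a new fact, it takes this transition and repeats the search. There are polynomially many rounds, because facts are never removed. If neither is found, then $M$ is not normalizing on $A$, and the algorithm returns $(\nil,\dots,\nil)$.
\end{proof}

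\subsection{From Queries to Models}

A \emph{listing} of a core is a linear order of its domain $X$ that begins with $K$ in a fixed order. We encode a listed core as a word whose positions are the tuples of $X^{r+k}$ in lexicographic order. There are finitely many ways to form a cue from the entries of such a tuple, and the letter at that position says which of them succeed.

\begin{lemma}[implementation]
\label{lem:implementation}
Let $T$ be a Turing machine with a given polynomial time bound that maps each listed core to a fixed-length tuple of positions in the listing. One can construct a model such that, on every valid memory $A$, all derivations have polynomial length and every reachable result is the tuple of symbols selected by $T$ on some listing of $\core(A)$.
\end{lemma}
\begin{proof}
We describe a sequential program with finitely many registers for symbols. It is translated to rules as follows. A goal buffer holds the registers in its slots, and the type of its chunk is the program counter. Each instruction is a rule that requests the next goal chunk and possibly learns a fact or issues a cue. After a cue, two rules wait for the retrieval buffer, one for success and one for failure. The only non-determinism is then the choice of the retrieved fact. The program learns only facts of auxiliary types, so cues with types in $\types$ see exactly $A$.

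\emph{Listing the core.} The program maintains a list by facts $\fun{member}(x)$ and $\fun{link}(x,y)$ and keeps its last element in a register. Initially the list is $K$. Retrieving a $\fun{link}$ fact by either slot moves along the list, and failure signals an end. Hence the program can loop over all tuples of any fixed length.

In one pass, it goes through all patterns over the list, determines their forced symbols by lemma~\ref{lem:search}, and appends those that are not yet members. The search tree has bounded size and is held in the registers and the program counter. Passes are repeated until one of them appends nothing. The list always lies in the domain $X$ of the core, and in the end it is closed. So it equals $X$ after at most $n = |X|$ passes.

\emph{Simulating $T$.} We may assume that $T$ has one tape, stays in its last configuration, and reports its output by marks on the first $n$ cells. Since $n \geq 3$, we can choose a constant $c > r+k$ such that $n^c$ exceeds its running time. Tuples in $X^c$ then serve as times and as tape positions. For each possible content $\alpha$ of a cell, which includes the machine state if the head is there, we use a type $\fun{cell}_\alpha$ with $2c$ slots.

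The program learns one fact $\fun{cell}_\alpha(\bar u,\bar v)$ for each time $\bar u$ and position $\bar v$, in lexicographic order. At time zero, it obtains each input letter by issuing the corresponding cues. At later times, $\alpha$ is a function of three cells at the previous time, whose contents are found by trying the finitely many types. Finally, the program scans the last row and copies the symbols at the marked positions to the answer buffer.

All loops have polynomial length, whichever facts are retrieved.
\end{proof}

\begin{theorem}[expressive power]
\label{thm:power}
For every schema and every query $Q$ on its valid memories, the following propositions are equivalent:
\begin{enumerate}
 \item $Q$ is computed by a normalizing and confluent model.
 \item $Q$ is computed by a terminating and confluent model whose derivations have polynomial length.
 \item $Q$ is core-determined and computable in polynomial time.
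\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1), and (1) implies (3) by lemmas~\ref{lem:invariance} and~\ref{lem:eval}.

Assume (3). Let $T$ decode its input into a core $Z$, using arbitrary unnamed symbols for the positions after $K$, and output the positions of $Q(\real(Z))$. By lemma~\ref{lem:real}, this takes polynomial time and $\real(Z)$ has the core $Z$. Every listing of $\core(A)$ gives an isomorphism from $\core(A)$ to the corresponding $Z$. Since $Q$ is core-determined, $T$ selects $Q(A)$ on every listing. Lemma~\ref{lem:implementation} now yields (2).
\end{proof}

\subsection{Consequences}

The theorem reduces questions about all possible rule sets to a comparison of cores.

\begin{corollary}[limits of confluent recall]
Let $\Phi = \emptyset$ and consider normalizing and confluent models.
\begin{enumerate}
 \item For $k=0$, they compute exactly the queries that have values over $K$ and depend only on which of the finitely many cues over $K$ succeed.
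 \item They can decide whether there are at least $j$ facts of a given type with one slot if and only if $j \leq k+1$.
 \item For no $k$ can they decide whether two given types with one slot each have a value in common.
\end{enumerate}
\end{corollary}
\begin{proof}
For $k=0$ nothing is forced, so every core has the domain $K$.

A type $t$ with one slot has at most $k$ facts if and only if some cue $(t,\emptyset,N)$ over the core fails. In this case all its values lie in the core, so their number is core-determined. On the other hand, all memories that consist of more than $k$ facts of type $t$ with unnamed values have the same core.

For the third claim, give both types $k+1$ unnamed values. The core is the same whether the two sets of values are equal or disjoint.
\end{proof}

Implementations of ACT-R can also bind the name of a newly created chunk to a variable. We model this by a further buffer whose $j$-th request returns a chunk holding the $j$-th symbol of a separate supply, which occurs in no initial memory. This extension, used only in the next corollary, removes the time bound but gives no more access to memory.

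\begin{corollary}[creation of symbols]
With creation of symbols, a query is computed by a normalizing and confluent model if and only if it is core-determined and computable.
\end{corollary}
\begin{proof}
A pattern with a created symbol matches no initial fact, and an exclusion with a created symbol excludes none. Hence derivations transfer as in the proof of lemma~\ref{lem:invariance}, and the query is core-determined. It is computable by breadth-first search for a final state. Conversely, we proceed as in theorem~\ref{thm:power} and lemma~\ref{lem:implementation}, but store the tape of $T$ as two linked stacks of created symbols.
\end{proof}

The proof of lemma~\ref{lem:implementation} relies on learning. In general, this cannot be avoided.

\begin{proposition}[learning is necessary]
For every $k \geq 2$ there are a schema without dependencies and a core-determined polynomial-time query that no normalizing and confluent model computes without learning.
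\end{proposition}
\begin{proof}
The schema has one type with slots $\fun{parent}$ and $\fun{child}$, and named symbols $\fun{root}$ and $\fun{target}$. The query asks whether there is a path from $\fun{root}$ to $\fun{target}$ on which every symbol except the last has at most $k$ children. The profile shows whether a symbol of the core has at most $k$ children, and if so, they are forced. Hence the query is core-determined.

Let $A$ consist of a complete binary tree of height $h$ below $\fun{root}$ and, separately, $k+1$ parents of $\fun{target}$. All other nodes are unnamed. Suppose that a model without learning computes the query, and take a shortest derivation on $A$ to a final state. Its result is $\ansno$.

No two states of this derivation are related by an automorphism of the tree, since otherwise it could be shortened. A tuple of nodes is determined up to automorphism by the depths of its entries and of their pairwise lowest common ancestors. So the derivation has length $h^{O(1)}$, and for large $h$ some leaf $\ell$ occurs in none of its cognitive states.

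Add the fact that $\fun{target}$ is a child of $\ell$. If this fact matches a cue of the derivation, then the pattern of that cue does not specify a parent. One of the $k+1$ old parents of $\fun{target}$ is not excluded, so the cue already succeeds in $A$. By lemma~\ref{lem:transfer}, the result $\ansno$ is reachable on the new memory, where the correct answer is $\ansyes$.
\end{proof}

\section{Completion of ACT-R Models}
\label{sec:completion}

Theorem~\ref{thm:power} does not yet give a syntactic class of confluent models. The model of lemma~\ref{lem:implementation} lists the core in an order that depends on its retrievals, and an arbitrary machine $T$ may be sensitive to this order. We remove the dependence by numbering the core canonically.

If $k \geq 3$ and the memory is a connected graph of degree at most three with a named vertex, then the core is the whole graph. Combinatorial refinement methods fail on graphs of this degree \cite{cai1992}, so we use permutation groups.

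\subsection{Permutation Groups}

Let $[m] = \{1,\dots,m\}$. We write $\Gamma_d$ for the class of finite groups whose non-abelian composition factors embed into $\Sym(d)$. It contains $\Sym(d)$ and is closed under subgroups, quotients and extensions \cite{luks1982,babai1983}. We use the following published result.

\begin{theorem}[canonical placement \cite{luks1982,babai1983}]
\label{thm:bl}
Fix $d$ and $a$. There is a polynomial-time algorithm that takes generators of a group $G \leq \Sym(m)$ in $\Gamma_d$ and a list $R$ of relations on $[m]$ of arity at most $a$. It returns an element $g \in G$ and generators of the stabilizer of $g(R)$ in $G$, such that $g(R)$ depends only on $G$ and on the $G$-orbit of $R$.
\end{theorem}
The result is stated for strings in \cite{babai1983}, and a relation is a string indexed by tuples. Independence of the given generators can be ensured by first replacing them with the lexicographically least coset representatives along the chain of point stabilizers.

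A \emph{numbering} of a finite set $Y$ is a bijection $\lambda : Y \to [|Y|]$. A \emph{coset} of numberings is a set $\Lambda = G \circ \lambda$ with $G \leq \Sym(|Y|)$. The set $\Lambda$ determines its group $G$.

\begin{definition}[refinement]
Let $\Lambda = G \circ \lambda$ with $G \in \Gamma_d$, and let $R$ be a list of relations on $Y$. Let $g$ be the element that theorem~\ref{thm:bl} returns for $G$ and $\lambda(R)$. The \emph{refinement} of $\Lambda$ by $R$ is
\begin{equation*}
 \Lambda[R] := \{ \mu \in \Lambda \mid \mu(R) = g(\lambda(R)) \}.
\end{equation*}
\end{definition}
This is a coset of the stabilizer of $g(\lambda(R))$, and it is computable in polynomial time. The lists $\mu(R)$ for $\mu \in \Lambda$ form one $G$-orbit, so the refinement does not depend on the representative $\lambda$. If $\pi : Y \to Y'$ is a bijection and $\Lambda = \Lambda' \circ \pi$, then $(\Lambda,R)$ and $(\Lambda',\pi(R))$ yield the same group and the same orbit. Therefore
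\begin{equation}
\label{eq:refine}
 \Lambda[R] = \Lambda'[\pi(R)] \circ \pi .
\end{equation}

\subsection{Canonical Numbering of Cores}

A core can have unbounded degree, and one symbol can be forced by many patterns. We therefore number occurrences of symbols first. After each round we identify occurrences of the same symbol, which keeps all sets of polynomial size.

\begin{lemma}[canonical numbering]
\label{lem:canonical}
For every schema there is a polynomial-time algorithm that computes for each core $Z$ a coset $\Lambda(Z)$ of numberings of its domain such that
\begin{enumerate}
 \item $\Lambda(Z) = \Lambda(Z') \circ \pi$ for every isomorphism $\pi : Z \to Z'$, and
 \item all numberings in $\Lambda(Z)$ agree on $K$ and map the profile of $Z$ to the same set.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be the domain of $Z$. For $\bar a \in X^r$, let $F(\bar a)$ consist of the entries of $\bar a$ and all symbols forced by patterns over these entries. By lemma~\ref{lem:closed}, $F$ can be computed from $Z$ and commutes with isomorphisms. By lemma~\ref{lem:search}, $|F(\bar a)| \leq d$ for a constant $d$ that depends only on the schema. Put
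\begin{equation*}
 X_0 := K, \qquad X_{i+1} := \bigcup_{\bar a \in X_i^r} F(\bar a).
\end{equation*}
These sets increase and reach $X$ after at most $|X|$ rounds.

We construct cosets $\Lambda_i$ of numberings of $X_i$ whose groups $G_i$ lie in $\Gamma_d$. They will be \emph{invariant}, meaning that $\Lambda_i(Z) = \Lambda_i(Z') \circ \pi$ for every isomorphism $\pi : Z \to Z'$. The coset $\Lambda_0$ consists of one fixed numbering of $K$. Given $\Lambda_i$, let $n = |X_i|$ and proceed in three steps.

\emph{Numbering occurrences.} Pad each set $F(\bar a)$ to size $d$ with an initial segment of the dummies $*_1,\dots,*_d$. Let $Y$ be the set of pairs $(\bar a,e)$ with $\bar a \in X_i^r$ and $e$ in the padded set. We identify $[dn^r]$ with $[n]^r \times [d]$ lexicographically. Let $\Theta$ be the set of all bijections $\theta : Y \to [n]^r \times [d]$ for which there is a $\lambda \in \Lambda_i$ such that the first component of $\theta(\bar a,e)$ is always $\lambda(\bar a)$.

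Then $\Theta$ is a coset of the wreath product of $\Sym(d)$ with $G_i$ acting on $[n]^r$. This group is an extension of a direct power of $\Sym(d)$ by $G_i$, so it lies in $\Gamma_d$. Generators and a representative are obtained directly from those of $\Lambda_i$. Isomorphisms act on occurrences by fixing the dummies, and $\Theta$ is invariant because $\Lambda_i$ is.

\emph{Recording equal symbols.} Let $E$ relate $(\bar a,e)$ and $(\bar b,e')$ if $e = e'$ and $e$ is not a dummy. The classes of $E$ correspond bijectively to the elements of $X_{i+1}$. We compute $\Theta[E]$, which is invariant by~\eqref{eq:refine}. All its members map $E$ to the same relation $E^*$, and its group $H \in \Gamma_d$ preserves $E^*$.

\emph{Identifying occurrences.} Number the classes of $E^*$ in the order of their least elements. Every $\theta \in \Theta[E]$ maps the classes of $E$ to those of $E^*$ and thus induces a numbering of $X_{i+1}$. Let $\Lambda_{i+1}$ be the set of these numberings. It is invariant, and it is a coset of the group $G_{i+1}$ that $H$ induces on the classes. As a quotient of $H$, this group lies in $\Gamma_d$.

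Every round works with permutations of at most $d|X|^r$ points and with generating sets of polynomial size. So the total time is polynomial. When $X_i = X$, we refine $\Lambda_i$ once more, by the singletons of the named symbols and by the profile, written as a list of relations of arity at most $r+k$. The resulting coset satisfies (1) by~\eqref{eq:refine} and (2) by the definition of refinement.
\end{proof}

Take the common image of $Z$ under $\Lambda(Z)$, replace the number of each named symbol by that symbol, and read the other numbers as fixed unnamed symbols. We call the result the \emph{canonical core} $Z^*$. Isomorphic cores have the same canonical core, and we regard the members of $\Lambda(Z)$ as isomorphisms from $Z$ to $Z^*$.

\subsection{The Completion Procedure}

The completed model lists the core, builds a canonical memory for it, and simulates the original model on that memory. Its answer is independent of all choices, whatever the original model does.

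\begin{theorem}[completion]
\label{thm:completion}
There is an algorithm that, given a schema and a model $M$, constructs a model $M^*$ over the same schema with the following properties:
\begin{enumerate}
 \item $M^*$ is terminating and confluent on all valid memories, and its derivations have polynomial length.
 \item Let $A$ be valid. If $M$ is normalizing and confluent on all valid memories whose core is isomorphic to $\core(A)$, then $M^*(A) = M(A)$. In particular, $M^*$ computes the same query as $M$ whenever $M$ is normalizing and confluent.
 \item It is decidable whether a given model is of the form $M^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
We define a query $Q_M$. For a valid memory $A$ with core $Z$, let
\begin{equation*}
 \bar b := \eval_M(\real(Z^*)),
\end{equation*}
where the encoding of $\real(Z^*)$ is computed deterministically from $Z^*$. If $\bar b$ is over the domain of $Z^*$ and $\lambda^{-1}(\bar b)$ is the same for all $\lambda \in \Lambda(Z)$, then $Q_M(A)$ is this common tuple. Otherwise it is $(\nil,\dots,\nil)$. The second condition is checked by testing whether the generators of the group of $\Lambda(Z)$ fix $\bar b$.

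Isomorphic cores yield the same $Z^*$, the same group and the same $\bar b$. By lemma~\ref{lem:canonical}(1), $Q_M$ is therefore core-determined. By lemmas~\ref{lem:real}, \ref{lem:eval} and~\ref{lem:canonical}, it is computed from any listing of the core by a Turing machine with a polynomial time bound. The machine and the bound are obtained effectively from the schema and $M$. Let $M^*$ be the model that lemma~\ref{lem:implementation} provides for this machine. All its results on $A$ equal $Q_M(A)$, which proves (1).

For (2), let $B = \real(Z^*)$. This memory is valid and has the core $Z^*$, so $M$ is normalizing and confluent on it and $\bar b = M(B)$. Every $\lambda \in \Lambda(Z)$ is an isomorphism from $\core(A)$ to $\core(B)$. Lemma~\ref{lem:invariance} gives $\bar b = \lambda(M(A))$ for each of them. Hence $Q_M(A) = M(A)$.

For (3), we pad $M^*$ with unused auxiliary types until its text is longer than that of $M$. A model is then of the form $M^*$ if and only if it is the completion of one of the finitely many shorter models.
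\end{proof}

Thus, being a completed model is a decidable sufficient condition for termination and confluence, and every normalizing and confluent model has the same results as one that satisfies it.

Property (2) also covers invariants that add to $\Phi$ an arbitrary condition on the isomorphism type of the core. In example~\ref{ex:counting}, such a condition is that counting from a named symbol never runs into a cycle. If a model is normalizing and confluent under this assumption only, its completion still agrees with it on all memories that satisfy the assumption.

\section{Limits of Confluence Analysis}
\label{sec:limits}

Theorem~\ref{thm:completion} replaces the model instead of testing it, and it covers only certain invariants. In this section, we give a reason for each of these restrictions.

\subsection{Testing a Given Model}

The proof of the next theorem adapts arguments from the verification of database-driven systems \cite{deutsch2009,bojanczyk2013}.

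\begin{theorem}[decidability of confluence]
\label{thm:decidability}
Confluence of terminating models is decidable if $\Phi = \emptyset$, $k=0$ and the models do not learn. For a fixed schema with one type of two slots, it is undecidable in each of the following cases:
\begin{enumerate}
 \item two dependencies, $k=0$ and no learning,
 \item no dependencies, $k=1$ and no learning,
 \item no dependencies, $k=0$ and learning.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Decidability.} Consider the process that runs the model to a final state, saves the result, and runs the model again on the same memory. A \emph{configuration} $c$ consists of the phase, the saved tuple and a cognitive state. We must decide whether, on some memory, the second phase can end with a result that differs from the saved one.

Let $X_c$ consist of $K$ and the symbols of $c$. The \emph{abstraction} of $c$ on a memory is $c$ together with the profile on $X_c$, up to renaming. There are finitely many abstractions. We connect two of them if they arise from a step $c \to c'$ on some memory. In such a memory it suffices to keep one matching fact for each successful cue over $X_c \cup X_{c'}$. Hence the edges, and likewise the initial abstractions, can be computed by inspecting memories of bounded size.

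Every run gives a path in this graph. Conversely, suppose that a run on $A$ ends in $c$, and that an edge leaving its abstraction arises from a step on $B$. After renaming, this step is $c \to c'$, the profiles on $X_c$ agree, and $\syms(A) \cap \syms(B) \subseteq X_c$. Since $k=0$ and $\Phi = \emptyset$, the set $X_c$ is closed in both memories. By lemma~\ref{lem:merge}, both the run and the step are possible on $A \cup B$, and $c'$ has the same abstraction there as on $B$. By induction, every abstraction that is reachable in the graph is reached on some memory. A search of the graph therefore decides confluence.

\emph{Undecidability.} We reduce from the halting problem for two-counter machines with initially empty counters \cite{minsky1967}. The schema has the type $\fun{succ}$ from example~\ref{ex:counting}. The model simulates a given machine. If the machine halts, two competing rules stop with the results $\ansyes$ and $\ansno$. In all other cases in which the model stops, the result is $\ansno$.

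In case (1), each slot depends on the other. The model first checks that $\nil$ has no predecessor and stops otherwise. The chain of successors of $\nil$ then contains no repetition, and its $j$-th element represents the number $j$. Counters are changed by retrieving successors and predecessors, and a failure to retrieve a predecessor is the test for zero. A third counter is incremented in every simulated step. The model stops when a successor is missing.

In case (2), the model does the same. In addition, after retrieving a fact $\fun{succ}(x,y)$, it requests a successor of $x$ other than $y$ and a predecessor of $y$ other than $x$. It stops unless both cues fail. The part of the chain that it uses thus has the same properties as in case (1).

In case (3), the model builds its own chain from auxiliary facts, starting with $\nil$. Before each simulated step, it retrieves an arbitrary $\fun{succ}$ fact and appends its first value to the chain. It stops if the retrieval fails or if this value is already a member of the chain.

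In each case, the model terminates on every valid memory and the simulation is faithful until it stops. For every number of steps, there are a valid memory and a derivation that allow this many steps. So the model is confluent if and only if the machine does not halt.
\end{proof}

\subsection{First-Order Invariants}

Let $\mathcal{I}$ be a class of memories. A \emph{completion for $\mathcal{I}$} is an algorithm that turns each model $M$ into a model that is normalizing and confluent on $\mathcal{I}$, and that has the same results on $\mathcal{I}$ as $M$ whenever $M$ is normalizing and confluent on $\mathcal{I}$.

Chandra and Harel \cite{chandra1982} asked for an effective enumeration of the polynomial-time queries. For graphs, this means a computable list of machines with polynomial time bounds that decide exactly the isomorphism-invariant polynomial-time properties (see also \cite{gurevich1988}). To our knowledge, the problem is open.

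\begin{theorem}[first-order invariants]
\label{thm:barrier}
For every $k$ there are a schema and a first-order definable class $\mathcal{I}$ of memories such that a completion for $\mathcal{I}$ would yield an effective enumeration of the polynomial-time properties of graphs.
\end{theorem}
\begin{proof}
There are no dependencies. A memory in $\mathcal{I}$ describes a non-empty graph by facts $\fun{vertex}(v)$ and $\fun{edge}(u,v)$, and contains at least one fact $\fun{order}(o)$. For each such $o$, the facts $\fun{less}(o,u,v)$ form a linear order of the vertices, whose minimum and successor relation are given by $\fun{first}(o,v)$ and $\fun{step}(o,u,v)$. These conditions are first-order.

Every polynomial-time graph property is computed on $\mathcal{I}$ by a terminating and confluent model. This model retrieves one order, follows it to list the vertices, and simulates a Turing machine as in lemma~\ref{lem:implementation}.

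Conversely, we encode a graph $G$ with a vertex order $<$ by a memory $A(G,<) \in \mathcal{I}$ over unnamed symbols. It has $k+1$ order names, all of which describe $<$. It also has $k+1$ dummies $z$ without an $\fun{order}$ fact, and the facts $\fun{less}(z,u,v)$, $\fun{first}(z,v)$ and $\fun{step}(z,u,v)$ for all vertices $u,v$.

Let $A = A(G,<)$ and $A' = A(G,<')$ have the same vertices and dummies but disjoint order names. Suppose that a cue over $\syms(A)$ is matched by a fact of $A' \setminus A$. This fact contains an order name outside $\syms(A)$, so the pattern leaves that slot open. Replace the name by an order name of $A$ if the type is $\fun{order}$, and by a dummy otherwise. One of the $k+1$ candidates is not excluded, so the cue succeeds in $A$. By lemma~\ref{lem:transfer} and symmetry, the derivations on $A$ and on $A'$ can be repeated on $A \cup A' \in \mathcal{I}$.

Hence, if $M'$ is normalizing and confluent on $\mathcal{I}$, then the condition $\eval_{M'}(A(G,<)) = \ansyes$ depends only on the isomorphism type of $G$. By lemma~\ref{lem:eval}, it is decided within a computable polynomial bound. Letting $M'$ range over the completions of all models gives the enumeration.
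\end{proof}

\section{Related Work}
\label{sec:related}

We first compare our results with the work on ACT-R from which they start, and then with work in other areas.

\subsection{Confluence Analysis According to Gall and Frühwirth}

The semantics, the counting example, and the proposal to study confluence under invariants and modulo equivalence come from \cite{gall2017semantics}. In \cite{gall2017confluence}, the same authors derive a decidable test for terminating models from their translation to Constraint Handling Rules (CHR). Its invariant describes the CHR states that represent ACT-R states. Ours describes the states that are reachable from a start state with some valid memory, so theorem~\ref{thm:decidability} concerns a different property than their test. To our knowledge, neither the class of queries with a confluent ACT-R model nor a complete syntactic class of such models has been determined before.

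Completion for CHR \cite{abdennadher1998} adds rules that join critical pairs, and it may fail or run forever. Our procedure always succeeds, but it replaces the rules. It preserves results, not the sequence of cognitive steps or their timing, and the degree of its polynomial bound depends on the schema and the model. Langenfeld, Westphal and Podelski \cite{langenfeld2019} follow a different route and find defects in ACT-R models by a translation to timed automata.

\subsection{Other Work}

The closest work on expressive power is that of Amarilli and Benedikt \cite{amarilli2018} on data interfaces that return a bounded number of arbitrary matches. They study when a conjunctive query can be answered by a plan regardless of the matches returned. For several classes of constraints, they show that such an interface is useful only for existence checks and for functionally determined values. For $k=0$, lemma~\ref{lem:invariance} is the counterpart of this insight. Our results add exclusions, recursion and learning, an exact characterization of all queries that can be computed, and completion.

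Simulating polynomial time by a growing set of facts over an ordered domain goes back to Immerman \cite{immerman1986} and Vardi \cite{vardi1982}. Abiteboul, Simon and Vianu \cite{abiteboul1990} express the deterministic polynomial-time queries by non-deterministic rule programs that first choose an order. Their rules can ask for an element that has not been listed yet. An ACT-R cue cannot, which is why our characterization involves the core and admits an effective syntax.

The core is modeled on algebraic closure, and lemma~\ref{lem:merge} on free amalgamation over closed sets, as used by Cherlin, Shelah and Shi \cite{cherlin1999}. Amalgamation was applied to verification over all databases in \cite{bojanczyk2013}, and undecidability in the presence of functional dependencies appears in \cite{deutsch2009}.

Obtaining an effective syntax from a canonical form is a standard method of descriptive complexity. Lemma~\ref{lem:canonical} follows the layer-by-layer approach of Luks \cite{luks1982} and Babai and Luks \cite{babai1983}. A related closure with bounded branching is used for isomorphism testing in \cite{grohe2020}.

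\section{Conclusion}

We have determined the expressive power of confluent ACT-R models with symbolic retrieval, failure and learning, on memories constrained by functional dependencies. The normalizing and confluent models compute exactly the polynomial-time queries that are determined by the core. A task outside this class cannot be solved on all valid memories by a normalizing model of this kind whose result is independent of conflict resolution.

Confluence of a given model is undecidable in general. Nevertheless, completion yields a decidable class of terminating and confluent models that loses none of these queries.

Several questions remain. Completed models are far from those that a modeler would write, and it would be useful to know how much of their power is available to models that pass a test on critical pairs. We have shown that learning adds expressive power, but we have not characterized the confluent models without it. Finally, it is open which invariants between functional dependencies and full first-order logic admit a completion.

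\end{document}
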